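\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}

\def \R {\mathbb{R}}
\def \E {\mathrm{E}}
\def \x {\mathbf{x}}
\def \w {\mathbf{w}}
\def \m {\mathbf{m}}
\def \g {\mathbf{g}}
\def \e {\mathbf{e}}
\def \vv {\mathbf{v}}
\def \uu {\mathbf{u}}
\def \wh {\widehat{\w}}
\def \vol {\mathrm{vol}}
\def \Var {\mathrm{Var}}

\title{Stochastic Optimization of Smooth Loss\\ without Tuning or Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

Let $\Omega\subset\R^d$ be a compact convex set with nonempty interior, and let $\phi:\R\to[0,\infty)$ be a convex loss whose derivative is $\gamma$-Lipschitz and at most $L$ in absolute value. Examples $z_t=(\x_t,y_t)\in\R^d\times\{-1,+1\}$ arrive independently from a fixed distribution. We want to minimize $\ell(\w)=\E[\phi(y\w^{\top}\x)]$ over $\Omega$, and we write $\w_*$ for a minimizer. We use the norm supplied by the domain itself,
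\[
\|\m\|=\max_{\uu,\vv\in\Omega}\m^{\top}(\uu-\vv),
\]
and assume that $\|\x\|\le B$. In other words, any two predictions on the same example differ by at most $B$. Put $H=\gamma B^2$ and $b=LB$. The Euclidean norm is denoted by $|\cdot|$.

The usual method is projected stochastic gradient descent. For a Euclidean ball of radius $R$ and $|\x|\le1$, \citet{srebro} showed that its expected excess loss after $T$ steps is of order
\[
\sqrt{\frac{\gamma R^2\,\ell(\w_*)}{T}}+\frac{\gamma R^2}{T},
\]
provided the step size is matched to $\ell(\w_*)$. \citet{jin} gave a high probability version of this \emph{optimistic rate}, and proposed to estimate $\ell(\w_*)$ over epochs of doubling length. Other methods set the step size from the observed losses or gradients \citep{auer,duchi,carmon}. MetaGrad \citep{erven} also learns the geometry, at the price of $d\times d$ matrices and projections in a changing norm. All of these methods measure the noise and then slow down in response.

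We ask whether anything has to be measured at all. Let $\g(\w,z)=\phi'(y\w^{\top}\x)y\x$, let $\vv(\m)$ be a Borel choice of a minimizer of $\m^{\top}\vv$ over $\vv\in\Omega$, and consider
\begin{equation}\label{eq:alg}
\m_t=(1-\alpha_t)\m_{t-1}+\alpha_t\,\g(\w_{t-1},z_t),\qquad
\vv_t=\vv(\m_t),\qquad
\w_t=(1-\eta_t)\w_{t-1}+\eta_t\vv_t .
\end{equation}
Our default is the fixed schedule $\alpha_t=\eta_t=2/(t+2)$. This is the stochastic Frank--Wolfe method with momentum. It stores two vectors, and each step takes one stochastic gradient and one linear minimization. On a Euclidean ball, a cube and a spectral norm ball it is, respectively, normalized momentum, sign momentum and Muon (with exact orthogonalization and no Nesterov correction), each with weight decay \citep{pethick,kovalev}.

The existing analysis of (\ref{eq:alg}) falls short in two ways. First, it gives only the rate $T^{-1/3}$ for smooth convex problems \citep{mokhtari,kovalev,chayti}. It treats $\m_t$ as an estimate of the current gradient, and so pays a term $H\eta_t/\alpha_t$ for the lag of that estimate. For our schedule this term does not even tend to zero. The rate $T^{-1/2}$ has been reached by changing the method, through variance reduction \citep{zhang,xie} or through tuned inner loops that imitate a projection \citep{lan}. Second, these guarantees do not improve to $1/T$ when $\ell(\w_*)=0$. Under interpolation conditions, \citet{xiao} obtain $T^{-1/2}$ from $T$ gradients, and $T^{-2/3}$ with inner loops.

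In this work we remove both shortcomings, for the unmodified recursion started at a random point. We show that, with probability at least $1-\delta$, for all $T$ at once,
\[
\ell(\w_T)-\ell(\w_*)\le 8\sqrt{\frac{H\,\ell(\w_*)\,\Lambda_T}{T}}+\frac{49(H+b)\Lambda_T}{T},
\qquad \Lambda_T=O\Big(d\log (T+2)+\log\frac1\delta\Big).
\]
This holds on every domain $\Omega$. Under our assumptions no learner can improve the dependence on $d$, $T$ and $\ell(\w_*)$ by more than the logarithm. The same run also attains the faster rates allowed by a Bernstein condition. For a general smooth convex objective with bounded gradient variance, our argument improves $T^{-1/3}$ to $\sqrt{d\log T/T}$.

The difficulty is that $\vv_t$ may be a discontinuous function of $z_t$, so neither stability nor a forward martingale controls the noise. We use instead that (\ref{eq:alg}) can be run backward. The state $(\w_t,\m_t)$ determines both $\vv_t$ and $\w_{t-1}$ without reference to $z_t$, so in reversed time the noise terms do form a martingale. The price of reversing time is the logarithm of the volume that the recursion contracts, which is $O(d\log T)$.

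\medskip

We begin with a deterministic inequality. Most of the argument applies to any differentiable convex function $\ell$ and any measurable stochastic gradient $\g$ such that, for all $\w,\vv\in\Omega$ and $\eta\in[0,1]$,
\begin{equation}\label{eq:basic}
\begin{gathered}
\ell(\w+\eta(\vv-\w))\le\ell(\w)+\eta\nabla\ell(\w)^{\top}(\vv-\w)+\frac{H\eta^2}{2},\\
\E[\g(\w,z)]=\nabla\ell(\w),\qquad \E\|\g(\w,z)\|\le b .
\end{gathered}
\end{equation}
The smooth loss above satisfies (\ref{eq:basic}), and we assume (\ref{eq:basic}) throughout. Let $K=\{\m:\|\m\|\le b\}$. We also assume throughout that $(\w_0,\m_0)$ is independent of the examples and that, for some $\rho\in(0,1]$,
\begin{equation}\label{eq:init}
(\w_0,\m_0)\in\Omega\times K\ \text{ has a density bounded by }\ \frac{\rho^{-2d}}{\vol(\Omega)\vol(K)} .
\end{equation}
For instance, $\w_0$ and $\m_0$ may be drawn independently and uniformly from any subsets of $\Omega$ and $K$ of relative volume at least $\rho^d$. Only $\log(1/\rho)$ will enter the bounds, so a tiny perturbation of a fixed starting point is enough.

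Define
\[
\Delta(\w)=\ell(\w)-\ell(\w_*),\qquad
\Gamma(\w)=\nabla\ell(\w_*)^{\top}(\w-\w_*),\qquad
X(\w,\vv,z)=(\nabla\ell(\w)-\g(\w,z))^{\top}(\vv-\w_*).
\]
The optimality of $\w_*$ and the convexity of $\ell$ give $0\le\Gamma\le\Delta\le b$ on $\Omega$. Write
\[
\Delta_t=\Delta(\w_t),\qquad X_t=X(\w_{t-1},\vv_t,z_t),\qquad D_t=\max_{\vv\in\Omega}\m_t^{\top}(\w_*-\vv).
\]
Then $D_t\ge0$ and $D_0\le b$. Every step satisfies
\begin{eqnarray}
\Delta_t&\le&(1-\eta_t)\Delta_{t-1}+\eta_t\nabla\ell(\w_{t-1})^{\top}(\vv_t-\w_*)+\frac{H\eta_t^2}{2},\label{eq:step1}\\
D_t&\le&(1-\alpha_t)D_{t-1}-\alpha_t\,\g(\w_{t-1},z_t)^{\top}(\vv_t-\w_*).\label{eq:step2}
\end{eqnarray}
Inequality (\ref{eq:step1}) follows from (\ref{eq:basic}) and $\nabla\ell(\w_{t-1})^{\top}(\w_*-\w_{t-1})\le-\Delta_{t-1}$. Inequality (\ref{eq:step2}) follows by expanding $\m_t$ in $D_t=\m_t^{\top}(\w_*-\vv_t)$ and using $\m_{t-1}^{\top}(\w_*-\vv_t)\le D_{t-1}$.

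Take the default schedule and let $A_t=(t+1)(t+2)/2$. Then $A_0=1$, $A_t(1-\alpha_t)=A_{t-1}$, $A_t\alpha_t=t+1$ and $A_t\alpha_t^2\le2$. We add (\ref{eq:step1}) and (\ref{eq:step2}), multiply by $A_t$ and sum over $t$ to get
\[
A_T(\Delta_T+D_T)\le 2b+HT+\sum_{t=1}^T(t+1)X_t .
\]
Hence, for every $T\ge1$,
\begin{equation}\label{eq:sum}
(T+2)\Delta_T\le 2b+2H+2\underbrace{\sum_{t=1}^T\frac{t+1}{T+1}X_t}_{:=\,S_T}.
\end{equation}
Without noise, this computation is the known analysis of Frank--Wolfe with momentum \citep{li}. It combines the be-the-leader argument \citep{kalai} with gradients taken at the running average, as in \citep{cutkosky}. Notice that no lag term has appeared. Everything depends on $S_T$.

For fixed $\w$ and $\vv$ we have $\E[X(\w,\vv,z)]=0$. But $X_t$ is in general not centered, because $\vv_t$ is chosen after $z_t$ is seen. To bound $S_T$ we prove the following substitute for a martingale inequality.

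\begin{thm}[Exponential inequality in reversed time]\label{thm:reverse}
Run (\ref{eq:alg}) with any deterministic $\alpha_t,\eta_t\in(0,1)$, and let
\[
Q_T=d+2d\log\frac1\rho+d\sum_{t=1}^T\log\frac{1}{(1-\alpha_t)(1-\eta_t)} .
\]
Let $\psi_1,\ldots,\psi_T$ be measurable functions with $\E_z[e^{\psi_t(\w,\vv,z)}]\le1$ for all fixed $\w,\vv\in\Omega$, and put $\Psi=\sum_{t=1}^T\psi_t(\w_{t-1},\vv_t,z_t)$. Then
\begin{equation}\label{eq:reverse}
\E\exp\Big(\Psi+d-\frac{d\|\m_T\|}{b}\Big)\le e^{Q_T}.
\end{equation}
Consequently $\E[\Psi]\le Q_T$ whenever $\Psi$ is integrable. If $\|\g(\w,z)\|\le b$ always holds, then $\Psi\le Q_T+\log(1/\delta)$ with probability at least $1-\delta$.
\end{thm}

\begin{proof}
Define nonnegative functions on $\Omega\times\R^d$ by $\Phi_T(\w,\m)=\exp(-d\|\m\|/b)$ and
\[
\Phi_{t-1}(\w,\m)=\E_z\Big[e^{\psi_t(\w,\vv(\m'),z)}\,\Phi_t\big((1-\eta_t)\w+\eta_t\vv(\m'),\,\m'\big)\Big],
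\qquad \m'=(1-\alpha_t)\m+\alpha_t\g(\w,z).
\]
Since $z_t$ is independent of the past, conditioning successively gives
\begin{equation}\label{eq:markov}
\E\big[e^{\Psi}\,\Phi_T(\w_T,\m_T)\big]=\E[\Phi_0(\w_0,\m_0)].
\end{equation}
Let $I_t$ be the Lebesgue integral of $\Phi_t$ over $\Omega\times\R^d$. All integrands are nonnegative, so we may integrate in any order. For fixed $\w$ and $z$, the map $\m\mapsto\m'$ is an affine bijection of $\R^d$ with determinant $(1-\alpha_t)^d$. Once $\m'$ is the variable of integration, $z$ appears only as the last argument of $\psi_t$. Therefore
\begin{eqnarray*}
I_{t-1}&=&(1-\alpha_t)^{-d}\int_{\R^d}\int_{\Omega}\E_z\big[e^{\psi_t(\w,\vv(\m'),z)}\big]\,\Phi_t\big((1-\eta_t)\w+\eta_t\vv(\m'),\m'\big)\,d\w\,d\m'\\
&\le&(1-\alpha_t)^{-d}\int_{\R^d}\int_{\Omega}\Phi_t\big((1-\eta_t)\w+\eta_t\vv(\m'),\m'\big)\,d\w\,d\m'\\
&\le&(1-\alpha_t)^{-d}(1-\eta_t)^{-d}\,I_t .
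\end{eqnarray*}
The last step holds because, for fixed $\m'$, the affine map $\w\mapsto(1-\eta_t)\w+\eta_t\vv(\m')$ sends $\Omega$ into $\Omega$ and has determinant $(1-\eta_t)^d$. No continuity of $\vv(\cdot)$ or $\g$ has been used. Finally,
\[
I_T=\vol(\Omega)\vol(K)\,\frac{d!}{d^d}\le\vol(\Omega)\vol(K).
\]
By (\ref{eq:init}), the right side of (\ref{eq:markov}) is at most $\rho^{-2d}I_0/[\vol(\Omega)\vol(K)]\le e^{Q_T-d}$. This proves (\ref{eq:reverse}).

The vector $\m_T$ is a fixed convex combination of $\m_0$ and the stochastic gradients. Thus $\E\|\m_T\|\le b$, and $\|\m_T\|\le b$ in the bounded case. The two consequences now follow from Jensen's and Markov's inequalities.
\end{proof}

That momentum methods can be run backward was used by \citet{maclaurin} to compute hypergradients. \citet{clerico} track the volume change of gradient methods, including momentum, from a random start, in order to obtain PAC-Bayes bounds for the final iterate. Inequality (\ref{eq:reverse}) has the form of the integral fluctuation theorems of statistical mechanics \citep{jarzynski,seifert}. What we add is the use of reversal to decouple each update from the example that produced it.

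\medskip

We now apply Theorem~\ref{thm:reverse} to $S_T$. Suppose there are $\sigma,c\ge0$, not both zero, such that for all $\w,\vv\in\Omega$ and all $\theta\ge0$ with $c\theta\le1$,
\begin{equation}\label{eq:noise}
\|\g(\w,z)\|\le b\ \text{ always},\qquad
\log\E_z\big[e^{\theta X(\w,\vv,z)}\big]\le\theta^2\big(\sigma^2+c\Delta(\w)+c\Gamma(\vv)\big).
\end{equation}
This condition concerns one direction $\vv-\w_*$ at a time. It allows the noise to be discrete, degenerate and dependent on $\w$. Let
\[
\Lambda_T=6d\log\frac{T+2}{\rho}+\log\frac1\delta .
\]
For the default schedule $\prod_{t\le T}(1-\alpha_t)=1/A_T$, so
\begin{equation}\label{eq:Q}
Q_T=2d\log\frac{\sqrt e\,A_T}{\rho}\le4d\log\frac{T+2}{\rho},\qquad
Q_T+\log\frac{T(T+1)}{\delta}\le\Lambda_T .
\end{equation}
Fix $T\ge1$, write $q_t=(t+1)/(T+1)\le1$, and choose
\[
\frac1\theta=6c+\sigma\sqrt{\frac{T+2}{2\Lambda_T}},\qquad
\psi_t(\w,\vv,z)=\theta q_tX(\w,\vv,z)-\theta^2q_t\big(\sigma^2+c\Delta(\w)+c\Gamma(\vv)\big).
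\]
By (\ref{eq:noise}) and $q_t^2\le q_t$, these functions are admissible in Theorem~\ref{thm:reverse}. So, except with probability $\delta/[T(T+1)]$,
\begin{equation}\label{eq:ST}
S_T\le\theta\sum_{t=1}^Tq_t\big(\sigma^2+c\Delta_{t-1}+c\Gamma(\vv_t)\big)+\frac{\Lambda_T}{\theta}.
\end{equation}
By a union bound, with probability at least $1-\delta$ inequality (\ref{eq:ST}) holds for every $T\ge1$, each with its own $\theta$. We work on this event.

Let $M_T=\max_{0\le t\le T}(t+2)\Delta_t$. The three parts of the sum in (\ref{eq:ST}) satisfy
\[
\sum_{t=1}^Tq_t\le\frac{T+2}{2},\qquad
\sum_{t=1}^Tq_t\Delta_{t-1}\le M_T,\qquad
\sum_{t=1}^Tq_t\Gamma(\vv_t)\le\frac{A_T\,\Gamma(\w_T)}{T+1}\le\frac{M_T}{2}.
\]
For the third we used $A_T\w_T=\w_0+\sum_{t\le T}(t+1)\vv_t$, together with the facts that $\Gamma$ is affine and $0\le\Gamma\le\Delta$. Substituting into (\ref{eq:sum}) gives
\[
(T+2)\Delta_T\le2b+2H+\theta\sigma^2(T+2)+3\theta cM_T+\frac{2\Lambda_T}{\theta}\le U_T+\frac{M_T}{2},
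\]
where
\[
U_T=2b+2H+12c\Lambda_T+2\sigma\sqrt{2\Lambda_T(T+2)} .
\]
Both $U_T$ and $M_T$ are nondecreasing in $T$, and $2\Delta_0\le2b\le U_T$. It follows that $(t+2)\Delta_t\le U_T+M_T/2$ for all $0\le t\le T$, and so $M_T\le2U_T$. We have proved the following.

\begin{thm}\label{thm:general}
Assume (\ref{eq:basic}), (\ref{eq:init}) and (\ref{eq:noise}), and run (\ref{eq:alg}) with $\alpha_t=\eta_t=2/(t+2)$. With probability at least $1-\delta$, for all $T\ge1$,
\[
\ell(\w_T)-\ell(\w_*)\le4\sigma\sqrt{\frac{2\Lambda_T}{T}}+\frac{24c\Lambda_T+4b+4H}{T}.
\]
\end{thm}

Averaging $n$ independent gradients in each step replaces $(\sigma^2,c)$ by $(\sigma^2/n,c/n)$ in (\ref{eq:noise}). Accuracy $\epsilon\le b$ is therefore reached with $T=O((H+b)/\epsilon)$ linear minimizations and $O(T+(\sigma^2/\epsilon^2+c/\epsilon)\Lambda_T)$ gradients. These are the powers of $\epsilon$ that \citet{lan} obtain with inner loops.

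\medskip

We return to the smooth loss, and put $C=H+b$. Here $\|\g\|\le b$ and $|X|\le2b$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
\[
\log\E_z\big[e^{\theta X(\w,\vv,z)}\big]\le\theta^2\,\Var\big[\g(\w,z)^{\top}(\vv-\w_*)\big]\qquad\text{for }0\le\theta\le\frac{1}{2b}.
\]
We bound this variance in two ways. From $0\le\phi(u-\phi'(u)/\gamma)\le\phi(u)-\phi'(u)^2/(2\gamma)$ we get $\phi'^2\le2\gamma\phi$, and hence
\[
\Var\big[\g(\w,z)^{\top}(\vv-\w_*)\big]\le B^2\,\E\big[\phi'(y\w^{\top}\x)^2\big]\le2H\ell(\w_*)+2H\Delta(\w).
\]
So (\ref{eq:noise}) holds with $\sigma^2=2H\ell(\w_*)$ and $c=2C$.

For the second bound, let $V_*(\vv)=\Var[\g(\w_*,z)^{\top}(\vv-\w_*)]$. A convex function with $\gamma$-Lipschitz derivative satisfies
\[
(\phi'(u)-\phi'(u'))^2\le2\gamma\big[\phi(u)-\phi(u')-\phi'(u')(u-u')\big].
\]
With $u=y\w^{\top}\x$ and $u'=y\w_*^{\top}\x$, the bracket has expectation $\Delta(\w)-\Gamma(\w)\le\Delta(\w)$. Hence
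\[
\Var\big[\g(\w,z)^{\top}(\vv-\w_*)\big]\le2V_*(\vv)+4H\Delta(\w).
\]
Suppose that $V_*\le\kappa\Gamma^{\beta}$ on $\Omega$ for some $\kappa>0$ and $\beta\in[0,1]$, where $0^0=1$. For any $\epsilon>0$ we have $\Gamma^{\beta}\le\epsilon^{\beta}+\epsilon^{\beta-1}\Gamma$. So (\ref{eq:noise}) also holds with $\sigma^2=2\kappa\epsilon^{\beta}$ and $c=4C+2\kappa\epsilon^{\beta-1}$, and we take $\epsilon=(\kappa\Lambda_T/T)^{1/(2-\beta)}$. Inserting these two choices into Theorem~\ref{thm:general}, and using $\Lambda_T\ge4$, we arrive at our main result.

\begin{thm}\label{thm:main}
Consider the smooth loss $\ell(\w)=\E[\phi(y\w^{\top}\x)]$. Run (\ref{eq:alg}) with $\alpha_t=\eta_t=2/(t+2)$ from a starting point satisfying (\ref{eq:init}).
\begin{enumerate}
\item[(i)] With probability at least $1-\delta$, for all $T\ge1$,
\[
\ell(\w_T)-\ell(\w_*)\le8\sqrt{\frac{H\,\ell(\w_*)\,\Lambda_T}{T}}+\frac{49\,C\Lambda_T}{T}.
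\]
\item[(ii)] If $V_*\le\kappa\Gamma^{\beta}$ on $\Omega$, then for each $T\ge1$, with probability at least $1-\delta$,
\[
\ell(\w_T)-\ell(\w_*)\le56\Big(\frac{\kappa\Lambda_T}{T}\Big)^{\frac{1}{2-\beta}}+\frac{97\,C\Lambda_T}{T}.
\]
\end{enumerate}
\end{thm}

The recursion uses none of $\ell(\w_*)$, $\gamma$, $\kappa$, $\beta$, $\delta$ and $T$. The rates in (ii) are those that \citet{koolen} prove for MetaGrad under a related condition, which unlike ours can also exploit the curvature of the loss.

As an example of (ii), let $\Omega$ be the Euclidean ball of radius $R$ about the origin, and suppose that $\nabla\ell(\w_*)\ne0$. Then $\w_*=-R\nabla\ell(\w_*)/|\nabla\ell(\w_*)|$, which gives $\Gamma(\vv)\ge|\nabla\ell(\w_*)|\,|\vv-\w_*|^2/(2R)$. So (ii) applies with $\beta=1$ and $\kappa=2R\lambda/|\nabla\ell(\w_*)|$, where $\lambda>0$ is any upper bound on the eigenvalues of the covariance of $\g(\w_*,z)$. The excess loss is then $O(d\log T/T)$ even if $\ell(\w_*)$ is large and $\ell$ is not strongly convex. For linear losses this effect of a curved domain was studied by \citet{huang}.

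\medskip

Next we check that (i) is optimal up to the logarithm, using the construction of \citet{devroye}. Let $T\ge d\ge2$, $k=d-1$ and $\Omega=[-1,1]^d$. Let $\phi(u)$ equal $3/4-u$ for $u\le1/2$, $(1-u)^2$ for $1/2\le u\le1$, and $0$ for $u\ge1$. Fix $p,\epsilon\in(0,1]$, and draw $\tau$ uniformly from $\{-1,+1\}^k$. With probability $1-p$ the example is $(\e_d,+1)$. Otherwise $\x=\e_j$ for a uniform $j\le k$, and $y=\tau_j$ with probability $(1+\epsilon)/2$. Here $H=8$ and $b=2$. The point $\w=\e_d$ shows that $\ell(\w_*)\le p$.

The expected loss is a sum over coordinates. Given $\x=\e_j$ with $j\le k$, it is a convex function of $u=\tau_jw_j$ that equals $3/4-\epsilon u$ on $[-1/2,1/2]$. So each $j\le k$ with $\tau_j\widehat w_j\le0$ adds at least $p\epsilon/(2k)$ to the excess loss of an output $\wh$. Suppose that flipping one $\tau_j$ changes the law of the $T$ examples by at most $\nu$ in total variation. Then every learner has $\tau_j\widehat w_j\le0$ with probability at least $(1-\nu)/2$, so its expected excess loss is at least $(1-\nu)p\epsilon/4$ for some $\tau$.

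For $p\ge k/T$, take $\epsilon=\frac12\sqrt{k/(pT)}$. The Kullback--Leibler divergence is $\frac{Tp}{k}\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le\frac{3Tp\epsilon^2}{k}=\frac34$, so Pinsker's inequality allows $\nu=5/8$. Alternatively, take $\epsilon=1$ and $p=k/(2T)$. Then $\ell(\w_*)=0$, and we may use $\nu=1/2$ because $\e_j$ is seen with probability at most $1/2$. The two choices give
\[
\E[\Delta(\wh)]\ge\frac{3}{64}\sqrt{\frac{p(d-1)}{T}}\ \text{ with }\ell(\w_*)\le p,
\qquad
\E[\Delta(\wh)]\ge\frac{d-1}{16T}\ \text{ with }\ell(\w_*)=0 .
\]
Thus both terms of (i) are needed, including their dependence on $d$.

\medskip

The earlier bounds for (\ref{eq:alg}) assume only a moment condition on the noise, and we now treat that case too. In place of (\ref{eq:noise}), assume that $\E\|\g(\w,z)-\nabla\ell(\w)\|^r\le s^r$ on $\Omega$ for some $r\in(1,2]$ and $s>0$. For every real $u$,
\[
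e^{u-|u|^r}\le1+u+|u|^r .
\]
For $|u|\le1$ this follows from $e^u\le1+u+u^2$. For $|u|>1$ the left side is at most $1$ and the right side is at least $1$. With $q_t=(t+1)/(T+1)$ as before, the functions
\[
\psi_t=\theta q_tX-|\theta q_tX|^r-\theta^rs^r
\]
are therefore admissible in Theorem~\ref{thm:reverse} for every $\theta>0$. Moreover $|X_t|\le\|\g(\w_{t-1},z_t)-\nabla\ell(\w_{t-1})\|$, so $\E|X_t|^r\le s^r$. The bound $\E[\Psi]\le Q_T$ with $\theta=(Q_T/T)^{1/r}/s$ gives
\[
\E[S_T]\le2\theta^{r-1}s^rT+\frac{Q_T}{\theta}=3s\,T^{1/r}Q_T^{1-1/r}.
\]
Together with (\ref{eq:sum}) and (\ref{eq:Q}), this proves the next statement.

\begin{thm}\label{thm:moment}
Assume (\ref{eq:basic}), (\ref{eq:init}) and the moment condition above, and let $\alpha_t=\eta_t=2/(t+2)$. For all $T\ge1$,
\[
\E[\ell(\w_T)]-\ell(\w_*)\le6s\left(\frac{4d\log((T+2)/\rho)}{T}\right)^{\frac{r-1}{r}}+\frac{2b+2H}{T}.
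\]
\end{thm}

The known dimension-free exponent is $(r-1)/(2r-1)$, with a schedule that depends on $r$ \citep{chayti}. For $r=2$ it is the exponent $1/3$ of \citet{mokhtari}. Theorem~\ref{thm:moment} raises it to $(r-1)/r$, up to the logarithm, in every fixed dimension and with one schedule for all $r$.

\medskip

We finish with two consequences for sub-Gaussian noise, that is, (\ref{eq:noise}) with $c=0$. Let $q_1,\ldots,q_T\ge0$ be any deterministic weights, take $\psi_t=\theta q_tX-\theta^2q_t^2\sigma^2$, and optimize $\theta$. For any schedule, Theorem~\ref{thm:reverse} gives, with probability at least $1-\delta$,
\begin{equation}\label{eq:weights}
\sum_{t=1}^Tq_tX_t\le2\sigma\sqrt{\Big(Q_T+\log\frac1\delta\Big)\sum_{t=1}^Tq_t^2}.
\end{equation}

The first consequence is that the logarithm in Theorem~\ref{thm:general} is absent at a typical horizon. Use the default schedule and let $h_N=\sum_{T\le N}1/T$. Dividing (\ref{eq:sum}) by $(T+2)\sqrt T$ and summing over $T\le N$ gives
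\[
\sum_{T=1}^N\frac{\Delta_T}{\sqrt T}\le6(b+H)+\sum_{t=1}^Nq_tX_t,\qquad
q_t=\sum_{T=t}^N\frac{2(t+1)}{\sqrt T\,(T+1)(T+2)}\le\frac{2}{\sqrt t}.
\]
By (\ref{eq:weights}), for each $N$, with probability at least $1-\delta$,
\[
\frac{1}{h_N}\sum_{T=1}^N\frac1T\,\big(\sqrt T\,\Delta_T\big)\le4\sigma\sqrt{\frac{\Lambda_N}{h_N}}+\frac{6(b+H)}{h_N}.
\]
The right side tends to $4\sigma\sqrt{6d}$ as $N\to\infty$. So, averaged over horizons on a logarithmic scale, the rate is $O(\sigma\sqrt{d/T})$.

The second consequence concerns constant parameters $\alpha_t=\alpha$ and $\eta_t=\eta$ in $(0,1/2]$, which are common in practice. Let $\mu=\min(\alpha,\eta)$ and $P_t=\Delta_t/\eta+D_t/\alpha$. By (\ref{eq:step1}) and (\ref{eq:step2}),
\[
P_t\le P_{t-1}-(\Delta_{t-1}+D_{t-1})+X_t+\frac{H\eta}{2},\qquad P_0\le\frac{2b}{\mu}.
\]
Run $2n$ steps. Use $\Delta_{t-1}+D_{t-1}\ge\mu P_{t-1}$ for $t\le n$, and sum the inequality for $n<t\le2n$. This gives
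\[
\sum_{t=n}^{2n-1}\Delta_t\le\frac{2b}{\mu}e^{-\mu n}+nH\eta+\sum_{t=1}^{2n}q_tX_t,\qquad q_t=(1-\mu)^{\max(n-t,0)}\le1 .
\]
Here $Q_{2n}\le2d\log(2/\rho)+4dn(\alpha+\eta)$. Applying (\ref{eq:weights}) and the convexity of $\ell$, we obtain the following.

\begin{thm}\label{thm:constant}
Assume (\ref{eq:basic}), (\ref{eq:init}) and (\ref{eq:noise}) with $c=0$. Run (\ref{eq:alg}) with constant $\alpha,\eta\in(0,1/2]$, and let $\wh=\frac1n\sum_{t=n}^{2n-1}\w_t$. With probability at least $1-\delta$,
\[
\ell(\wh)-\ell(\w_*)\le6\sigma\sqrt{d(\alpha+\eta)}+H\eta+\frac{2b\,e^{-\mu n}}{\mu n}+4\sigma\sqrt{\frac{d\log(2/\rho)+\log(1/\delta)}{n}} .
\]
\end{thm}

The corresponding bound of \citet{kovalev} contains, in our notation, a term of order $H\eta/\alpha$. That term forces the iterate to move much more slowly than the momentum, and it is the source of the rate $T^{-1/3}$. It is absent from Theorem~\ref{thm:constant}, where the choice $\alpha=\eta=(\log n)/n$ gives the rate $\sigma\sqrt{d\log n/n}$.

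All our bounds depend on the dimension. If the noise is isotropic and sub-Gaussian, then $\sigma\sqrt d$ is of the order of the Euclidean size of the noise times the diameter of $\Omega$. In that case the leading term of Theorem~\ref{thm:general} matches the bound for tuned projected gradient descent up to $\sqrt{\log T}$. If the noise is concentrated in a few directions, the dimension-free bounds can be smaller than ours, and our results do not replace them. We do not know whether the random start is necessary, or whether the logarithm can be removed at every horizon.

\end{document}
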